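# Lower bounds for level projection methods with monotone gaps, and the exact efficiency exponents of the ballstep method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods for unconstrained convex minimization that project the current or the best point on a level set of a cutting-plane model. The gap between the best value and the level may follow any rule, provided it never grows by more than a fixed factor. The model may hold any set of computed linearizations that includes the one at the projected point. Neither the optimal value nor the final accuracy is given. We find the best dimension-free efficiency exponents that such a method can have simultaneously under Hölderian error bounds of all orders $\theta\in[0,1]$. Either it has no polynomial bound for any $\theta<1$, or the ballstep subgradient method of Kiwiel, Larsson and Lindberg, with a suitable radius parameter $\beta$, is at least as good for every $\theta$. This holds both for objective accuracy and for the feasibility of averaged primal solutions in Lagrangian relaxation, whatever the weights. In particular, optimality under quadratic growth forces exponent at least 3 on general problems. The ballstep method with $\beta=\frac12$ has exponent exactly 3, even if it stores every linearization.

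**Key words.** Nondifferentiable optimization, level projection methods, Lagrangian relaxation, error bounds, lower complexity bounds.

## 1 Introduction

This paper concerns level projection methods for the problem

$$f_*:=\min\{f(x):x\in\mathbb R^n\}.\tag{1.1}$$

Here $f$ is convex, its optimal set $S_*$ is nonempty, and an oracle returns $f(x^k)$ and a subgradient $g^k$ at each iterate $x^k$. Let

$$f_k(\cdot):=f(x^k)+\langle g^k,\cdot-x^k\rangle,\qquad f^k_{\rm rec}:=\min_{j\le k}f(x^j)$$

be the $k$th *linearization* and *record value*. Not knowing $f_*$, a level method picks a *gap* $\gamma_k>0$. It then projects on the set where a model built from $f_1,\dots,f_k$ is at most $f^k_{\rm lev}:=f^k_{\rm rec}-\gamma_k$. One linearization gives the step of [Pol69], and all of them give the projection used in [LNN95].

The level controls of [GoK99, KLL99] only ever reduce the gap, apart from a factor of 2. They differ in the evidence they require before doing so. The ballstep control [KLL99] requires a proof that the level is unattainable in a ball whose radius is proportional to the $\beta$th power of the gap, where $\beta\in[0,1)$. It was shown in [KLL02] that this proof also yields primal solutions in Lagrangian relaxation. The experiments there used $\beta=\frac12$ and an aggregate model.

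We ask how much could be gained from a better test, a larger bundle or better averaging weights. In terms of worst-case exponents, nothing can be gained on one class of problems without a loss on another, and varying $\beta$ already gives the best trade-off.

Say that a task has *exponent* $a$ if accuracy $\epsilon$ takes about $\epsilon^{-a}$ oracle calls, uniformly in the dimension. We use the classes defined by the error bound $d_{S_*}\le\kappa(f-f_*)^\theta$. Thus $\theta=1$ means weak sharp minima, $\theta=\frac12$ means quadratic growth, and $\theta=0$ imposes no growth near $S_*$. Put

$$p_\beta(\theta):=2+\frac1{1-\beta}-\frac1{1-\min\{\theta,\beta\}},\qquad a_\beta(\theta):=\big(1-\min\{\theta,\beta\}\big)\,p_\beta(\theta).\tag{1.2}$$

The ballstep method has exponent $a_\beta(\theta)$ for objective accuracy and $p_\beta(\theta)$ for primal feasibility. Some values of the pair $(a_\beta(\theta),p_\beta(\theta))$ are:

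| | $\theta=0$ | $\theta=\frac12$ | $\theta=1$ |
|---|---|---|---|
| $\beta=0$ | $(2,2)$ | $(2,2)$ | $(2,2)$ |
| $\beta=\frac12$ | $(3,3)$ | $(1,2)$ | $(1,2)$ |
| $\beta=\frac34$ | $(5,5)$ | $(2,4)$ | $(\frac12,2)$ |

Our main result (Thm 5.2) covers the methods of Def. 2.1. These are deterministic, have monotone gaps, and use either bundles of computed linearizations or boundedly deflected subgradients. For each such method there is one $\beta\in[0,1]$ for which (1.2) gives lower bounds at every $\theta$. The value $\beta=1$ stands for infinite exponents at all $\theta<1$.

For a single known class, the optimal exponent for objective accuracy is $2-2\theta$. See [NeN85], and [Wan25] for an exact lower bound for subgradient-span methods. Restart schemes essentially attain it [YaL18, JoM20], even when $\theta$ is unknown [ReG22], and parameter-free bundle-level methods for unknown growth appear in [JTZ26]. So our bounds, which exceed $2-2\theta$ whenever $\theta\ne\beta$, do not follow from oracle complexity. To our knowledge, no such bounds were available for level methods. The exponents 3 and 1 in the second row also occur in upper bounds for the proximal bundle method with a fixed stepsize [Kiw00, DiG23], in line with the analogy drawn in [KLL02].

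Our proof uses a resisting oracle that brings in one new coordinate per call, as in [NeY83]. We enforce error bounds by taking the maximum of affine pieces and a growth function, as in [Wan25]. A guarantee on one class is used to restrict the behavior on another. An argument of this kind for scalar gradient steps under unknown smoothness is given in [SBA27, §11]. The difficulty in our setting is that bundle steps need not be short when the gap is small.

We define the problems and methods in §2, and give upper bounds for the ballstep method in §3. The resisting oracle is built in §4 and applied in §5. In §6 we treat the deflection strategies of [KLL02] and discuss the hypotheses.

We write $P_X$ and $d_X$ for the Euclidean projection on, and the distance to, a closed convex set $X$, with $d_\emptyset:=\infty$. The relation $u\asymp v$ means $u=O(v)$ and $v=O(u)$.

## 2 Level methods with monotone gaps

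### 2.1 Problem classes

Fix $\kappa\ge18$ and let $\Delta(x):=f(x)-f_*$. For $\theta\in[0,1]$, the class $\mathcal F_\theta$ consists of all problems (1.1), of any dimension and with any oracle, such that $f$ is $\kappa$-Lipschitz, $\Delta(0)\le1$ and

$$d_{S_*}(x)\le\kappa\,\Delta(x)^\theta\quad\text{whenever }0<\Delta(x)\le1.\tag{2.1}$$

These classes shrink as $\theta$ grows. All methods start at $x^1=0$.

In Lagrangian relaxation, $f(x)=\max_{z\in Z}\{\psi_0(z)+\langle x,\psi(z)\rangle\}$ is the dual function of

$$\max\ \psi_0(z)\quad\text{s.t.}\quad\psi(z)=0,\ z\in Z,\tag{2.2}$$

where $Z$ is compact and convex, $\psi_0$ is closed and concave, and $\psi$ is affine. The oracle finds a maximizer $z^k$ at $x^k$, so that $f_k=\psi_0(z^k)+\langle\cdot,\psi(z^k)\rangle$. If $\tilde f$ and $\tilde z$ are convex combinations of the $f_j$ and of the $z^j$ with the same weights, then

$$\psi(\tilde z)=\nabla\tilde f,\qquad\psi_0(\tilde z)\ge\tilde f(0).\tag{2.3}$$

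We use the stopping test of [KLL02, Rem. 5.4(i)] in the Euclidean form

$$|\psi(\tilde z)|\le\epsilon,\qquad\psi_0(\tilde z)\ge f^k_{\rm rec}-\epsilon.\tag{2.4}$$

### 2.2 The methods

**Definition 2.1.** A *monotone level method* with constant $C\ge1$ acts as follows after its $k$th oracle call. It reports an arbitrary point $\bar x^k$. It chooses a *base point* $x^i$, which is $x^k$ or a point of value $f^k_{\rm rec}$. It also chooses a gap $\gamma_k>0$, a factor $t_k\in[1/C,2]$, and a model $\phi_k$ whose level set $\mathcal L_k:=\{\phi_k\le f^k_{\rm lev}\}$ is nonempty. Then it sets

$$x^{k+1}:=x^i+t_k(P_{\mathcal L_k}x^i-x^i).$$

All choices are deterministic functions of the answers received. The gaps satisfy

$$\gamma_1\le C,\qquad\gamma_k\le C\gamma_j\quad\text{for }j\le k.\tag{2.5}$$

The models are of one of the following two types throughout the run.

**(B)** *Bundles:* $\phi_k=\max_{j\in J_k}f_j$, where $i\in J_k\subset\{1,\dots,k\}$.

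**(D)** *Deflections:* $\phi_k=(1-\alpha_k)f_i+\alpha_k\phi_{k-1}$, where $\alpha_1=0$, $0\le\alpha_k\le1-1/C$ and

$$d_{\mathcal L_k}(x^i)\ge d_{H_k}(x^i)/C\quad\text{with}\quad H_k:=\{f_i\le f^k_{\rm lev}\}.\tag{2.6}$$

The method may stop only when $0\in{\rm co}\{g^1,\dots,g^k\}$, and then its last report is repeated.

Condition (2.6) is that of [KLL02, Def. 6.1], and it holds automatically for type (B). The method may know $\kappa$, and may spend unlimited computation on its choices.

### 2.3 Efficiency exponents

For a given method, let

$$E_k(\theta):=\sup_{\mathcal F_\theta}\Delta(\bar x^k),\qquad G_k(\theta):=\sup_{\mathcal F_\theta}d_{{\rm co}\{g^1,\dots,g^k\}}(0).$$

By (2.3), the distance in $G_k$ is the least infeasibility of any average of $z^1,\dots,z^k$. The *objective exponent* and the *feasibility exponent* are

$$a(\theta):=\inf\{r>0:E_k(\theta)=O(k^{-1/r})\},\qquad p(\theta):=\inf\{r>0:G_k(\theta)=O(k^{-1/r})\},$$

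with $\inf\emptyset:=\infty$. Both are nonincreasing in $\theta$.

## 3 Efficiency of the ballstep method

We restate [KLL02, Alg. 2.1 and §6] for problem (1.1). The parameters are $\delta_1,R_1>0$, $\beta\in[0,1)$ and $[t_{\min},t_{\max}]\subset(0,2)$. In this section a model may be any maximum of finitely many convex combinations of computed linearizations, provided (2.6) holds.

**Algorithm 3.1.**

*Step 0 (Start).* Call the oracle at $x^1$. Set $k:=1$ and $\delta:=\delta_1$.

*Step 1 (New group).* Let the center $c$ be the record point. Set $y:=c$, $f_{\rm lev}:=f(c)-\delta$, $R:=R_1(\delta/\delta_1)^\beta$ and $\rho:=0$.

*Step 2 (Projection and test).* Choose $t\in[t_{\min},t_{\max}]$ and a model for the base point $y$, with level set $\mathcal L$. If $\mathcal L=\emptyset$, go to Step 4. Set $y^+:=y+t(P_{\mathcal L}y-y)$ and add $t(2-t)d^2_{\mathcal L}(y)$ to $\rho$. If $(R-|y^+-c|)^2>R^2-\rho$, go to Step 4.

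*Step 3 (Evaluation).* Increase $k$ by 1, set $x^k:=y:=y^+$ and call the oracle. Go to Step 1 if $f(x^k)\le f(c)-\delta/2$, and to Step 2 otherwise.

*Step 4 (Gap reduction).* Halve $\delta$ and go to Step 1.

The algorithm reports its record point. We need one result of [KLL02].

**Fact 3.2** ([KLL02, Lems. 3.1, 3.3, 6.3 and Rem. 6.4(v)]). *On entry to Step 4, the averaging scheme of [KLL02] gives a convex combination $\tilde f$ of computed linearizations with $\tilde f(c)>f(c)-\delta$ and $|\nabla\tilde f|\le\delta/R$.*

Suppose the algorithm cycles forever without calling the oracle. Then Fact 3.2 shows that $c$ is optimal and $0\in{\rm co}\{g^1,\dots,g^k\}$, so we regard it as stopped.

At every step that leads to an oracle call we have $\delta/2<\gamma_k\le\delta$, and $\delta$ never increases. Hence Algorithm 3.1 with models of type (B) or (D) is a monotone level method.

The following counting argument is in the manner of [KLL99]. It does not need $S_*$ to be bounded.

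**Theorem 3.3.** *For each $\theta\in[0,1]$, Algorithm 3.1 has*

$$E_k(\theta)=O(k^{-1/a_\beta(\theta)}),\qquad G_k(\theta)=O(k^{-1/p_\beta(\theta)}).$$

*For dual functions in $\mathcal F_\theta$, it meets the test (2.4) within $O(\epsilon^{-p_\beta(\theta)})$ calls if $\beta>0$, and within $O(\epsilon^{-2}\log^2(1/\epsilon))$ calls if $\beta=0$.*

**Proof.** The classes are nested, and (1.2) is constant for $\theta\ge\beta$. So we may assume $\theta\le\beta$. Call the groups that share a value of $\delta$ a *stage*, and let $\eta:=\delta/R\asymp\delta^{1-\beta}$.

At Step 2 we have $f(y)-f_{\rm lev}>\delta/2$, so $d_{\mathcal L}(y)\ge\delta/(2C\kappa)$ by (2.6). Step 3 is reached only if $\rho\le R^2$ and $|y^+-c|\le2R$. Thus a group makes $O(\eta^{-2})$ calls.

At the end of a stage, Fact 3.2 and (2.1) give $\Delta(c)\le\delta+\eta\kappa\Delta(c)^\theta$. Hence

$$\Delta(c)\le\max\{2\delta,(2\kappa\eta)^{1/(1-\theta)}\}=O(\eta^{1/(1-\theta)}).\tag{3.1}$$

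Every group of a stage except the last lowers $f(c)$ by at least $\delta/2$. So the first stage has $O(1)$ groups, and by (3.1) each later one has $O(\eta^{1/(1-\theta)}/\delta)$. A stage therefore costs $O(\eta^{-p_\beta(\theta)})$ calls. Since $\eta$ decreases geometrically, the same bound holds for the total cost up to the end of that stage. Now (3.1) and $|\nabla\tilde f|\le\eta$ give the first two claims.

For the last claim, let $x^*:=P_{S_*}0$. A group with $f_{\rm lev}\ge f_*$ never increases the distance to $x^*$, because its level sets contain $x^*$. A stage has at most two other groups, since these have $\Delta(c)<\delta$. Each of them moves the center by at most $2R$. Hence $|c|=O(1)$ if $\beta>0$, and $|c|=O(\log(1/\eta))$ if $\beta=0$. By (2.3) and Fact 3.2, the test (2.4) holds at Step 4 once $\eta(1+R_1+|c|)\le\epsilon$. □

## 4 A resisting oracle

### 4.1 Interpolation under an error bound

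Consider answers $(x^k,F_k,g^k)$, $k=1,\dots,N$, with linearizations $f_k:=F_k+\langle g^k,\cdot-x^k\rangle$. Call them *consistent* if $f_j(x^k)\le F_k$ for all $j$ and $k$.

**Lemma 4.1.** *Take consistent answers at distinct points, with $x^1=0$ and $|g^k|\le2$, and let $e$ be a unit vector orthogonal to all $x^k$ and $g^k$. Let $\theta\in(0,1]$, $\tau>0$ and $F_*\in\mathbb R$. Suppose that for each $k$ we have $\tau\le F_k-F_*\le1$, and there is a point $u^k$ with*

$$\max_{j\le N}f_j(u^k)\le F_*,\qquad|u^k-x^k|\le5(F_k-F_*)^\theta.\tag{4.1}$$

*Then two problems in $\mathcal F_\theta$ produce these answers, and every point has objective error at least $\theta6^{-1/\theta}\tau$ in one of them.*

**Proof.** We may take $u^k\perp e$. Let $w(r):=\theta r^{1/\theta}$ for $0\le r\le1$, and $w(r):=r-1+\theta$ for $r\ge1$. This function is convex, increasing and 1-Lipschitz. Define

$$K^\pm:={\rm co}\{u^1,\dots,u^N\}\pm\tau^\theta e,\qquad f^\pm:=\max\{f_1,\dots,f_N,\ F_*+w(d_{K^\pm}/6)\}.$$

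Then $f^\pm$ is convex and 2-Lipschitz, with minimum $F_*$ and optimal set $K^\pm$. Since $d_{K^\pm}(x^k)\le6(F_k-F_*)^\theta$, the last piece is at most $F_k$ at $x^k$. Hence $f^\pm(x^k)=F_k$ and $g^k\in\partial f^\pm(x^k)$.

As $\theta^\theta\ge2/3$, we have $r\le3w(r)^\theta$ whenever $w(r)\le1$. This gives (2.1) with constant 18. Finally, every point is at distance at least $\tau^\theta$ from one of $K^\pm$, and $w(\tau^\theta/6)=\theta6^{-1/\theta}\tau$. □

**Remark 4.2.** Each $f^\pm$ is the maximum of a compact family of affine functions $\alpha+\langle g,\cdot\rangle$ that contains $f_1,\dots,f_N$. It is therefore the dual function of a problem (2.2). Take for $Z$ the convex hull of the pairs $z=(\alpha,g)$, with $\psi_0(z):=\alpha$ and $\psi(z):=g$.

### 4.2 The construction

The oracle has two phases. For $m$ calls, its answers fit a problem with weak sharp minima on which the error is proportional to the gap. A method that is fast on such problems must therefore shrink its gap. The later answers reveal a long valley with slope of order $m^{-1/2}$, which the method must descend with the gap it has left.

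Fix a monotone level method and integers $N>m\ge1$. Let $e_0,\dots,e_{N+1}$ be an orthonormal basis of $\mathbb R^{N+2}$. The last vector will serve as $e$ in Lem. 4.1. Put

$$\Gamma:=4C^4,\qquad\lambda:=\frac1{8\Gamma^2},\qquad\sigma:=\frac\lambda{4\Gamma^2},\qquad b:=\frac{\sigma}{(1-\lambda)m}\sum_{i=0}^me_i,\qquad\eta:=|b|.$$

The subgradients are fixed in advance:

$$g^k:=e_k-\lambda e_{k-1}\quad(k\le m),\qquad g^k:=e_k+b\quad(m<k\le N).$$

Call an index *early* if it is at most $m$, and *late* otherwise. The $g^k$ are linearly independent, with $1\le|g^k|\le2$. Moreover,

$$\frac\sigma{\sqrt m}\le\eta\le\frac{2\sigma}{\sqrt m},\qquad\langle b,g^i\rangle=\begin{cases}\sigma/m\ \ (\ge\eta^2)&\text{for early }i,\\ \eta^2&\text{for late }i.\end{cases}\tag{4.2}$$

We shall see that each step has the form $x^{k+1}=x^k-\sum_{i\le k}\pi_i^kg^i$ with $\pi^k\ge0$. Extend $\pi^k$ by zeros, and let $\Pi^{jk}:=\pi^j+\dots+\pi^{k-1}$ for $j\le k$. Then

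$$x^k=x^j-\sum_i\Pi^{jk}_ig^i.$$

To define the values, let $h_m:=\sum_{i=1}^m1/i$ and

$$\omega_i:=\frac\sigma m+\frac\sigma{ih_m}\quad(i\le m),\qquad\text{so that}\quad\sum_{i\le m}\omega_i=2\sigma.$$

The oracle returns $F_1:=0$ and

$$F_{k+1}:=\begin{cases}F_k-\sum_i\omega_i\pi_i^k&\text{if }k\le m,\\ F_k+\langle b,x^{k+1}-x^k\rangle&\text{if }k>m.\end{cases}\tag{4.3}$$

By (4.2) and (4.3),

$$F_j-F_k\le2\sigma\|\Pi^{jk}\|_\infty+\eta^2\sum_{l>m}\Pi^{jk}_l\qquad(j\le k).\tag{4.4}$$

The valley is described by $V(x):=F_{m+1}+\langle b,x-x^{m+1}\rangle$. We have $V(x^j)=F_j$ for late $j$. For early $j$,

$$V(x^j)=F_{m+1}+\frac\sigma m\sum_i\Pi_i^{j,m+1}\le F_{m+1}+\sum_i\omega_i\Pi_i^{j,m+1}=F_j.\tag{4.5}$$

For late $i$ and all $j$,

$$f_i=V+\langle e_i,\cdot\rangle,\qquad\langle e_i,x^j\rangle\le0,\qquad\text{and hence}\quad f_i(x^j)\le V(x^j)\le F_j.\tag{4.6}$$

### 4.3 Bounds on the multipliers

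The next lemma is the key estimate. However large the bundle is, the total multiplier given to any one subgradient from iteration $j$ onward is $O(\gamma_j)$.

**Lemma 4.3.** *The steps have the stated form, the answers are consistent, and $F_1>\dots>F_N$. Further:*

(i) *$\pi_k^k\ge\gamma_k/\Gamma$ for $k\le m$.*

(ii) *$\|\Pi^{jk}\|_\infty\le\Gamma\gamma_j$ for $j<k\le N$.*

(iii) *$f_j(x^k)\le F_{m+1}-\lambda\gamma_K/(2C\Gamma)$ whenever $j\ne k$ and $j,k\le K\le m$.*

**Proof.** We begin with an inequality that holds as far as the run has been defined. Let $i,j\le k$ with $f_i(x^j)\le F_j$. Let $M\ge\Pi^{jk}$ componentwise, and put $y:=x^j-\sum_lM_lg^l$. Then

$$F_k-f_i(y)\ge M_i-4\lambda\|M\|_\infty.\tag{4.7}$$

For late $i$, this follows from (4.6), since $V(y)\le V(x^k)=F_k$ and $\langle e_i,y\rangle\le-M_i$. For early $i$, the product $\langle g^i,g^l\rangle$ equals $1+\lambda^2$ if $l=i$, $-\lambda$ for early $l=i\pm1$, $\sigma/m$ for late $l$, and 0 otherwise. Thus

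$$F_j-f_i(y)\ge f_i(x^j)-f_i(y)\ge M_i-2\lambda\|M\|_\infty+\eta^2\sum_{l>m}M_l.$$

Subtracting (4.4) and using $\sigma\le\lambda$ gives (4.7).

Now suppose that the first $k<N$ answers are consistent and have strictly decreasing values. Then $x^k$ is the only record point, so it is the base point. It lies outside $\mathcal L_k$ by (2.6). The optimality conditions for the projection show that the step has the stated form with $\pi^k\neq0$. Hence $F_{k+1}<F_k$. We verify (i) and (ii) for this step, and then consistency.

*Type (B).* Write $y:=P_{\mathcal L_k}x^k=x^k-\sum_i\nu_ig^i$, where $\nu\ge0$ and $f_i(y)=F_k-\gamma_k$ whenever $\nu_i>0$. Then $\pi^k=t_k\nu$. If $k\le m$, the inclusion $k\in J_k$ gives

$$\gamma_k\le F_k-f_k(y)\le(1+\lambda^2)\nu_k.$$

So $\pi_k^k\ge\gamma_k/(2C)$, which proves (i).

For (ii), fix $j\le k$ and assume inductively the stronger bound $\|\Pi^{jk}\|_\infty\le4C\gamma_j$, which is trivial for $k=j$. Apply (4.7) with $M:=\Pi^{jk}+\nu$. By (2.5),

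$$M_i\le C\gamma_j+\tfrac14\|M\|_\infty\quad\text{if }\nu_i>0,$$

whereas $M_i\le4C\gamma_j$ if $\nu_i=0$. Considering a largest component shows that $\|M\|_\infty\le4C\gamma_j$. So $M_i\le2C\gamma_j$ whenever $\nu_i>0$. For such $i$, the bound $t_k\le2$ gives $\Pi_i^{j,k+1}\le2M_i\le4C\gamma_j$. The other components do not change.

*Type (D).* Here $\nabla\phi_k=\sum_{i\le k}w_ig^i$ is a convex combination with $w_k\ge1/C$ and $w_i\le(1-1/C)^{k-i}$. Its $e_k$ component is $w_k$, so $1/C\le|\nabla\phi_k|\le2$. We have $\pi_i^k=t_k\nu w_i$, where

$$\nu:=\frac{\phi_k(x^k)-f^k_{\rm lev}}{|\nabla\phi_k|^2}.$$

Consistency gives $\nu\le C^2\gamma_k$, and (2.6) gives $\nu\ge\gamma_k/(4C)$. Hence $\pi^k_k\ge\gamma_k/(4C^3)$. Summing a geometric series and using (2.5) gives $\Pi_i^{j,k+1}\le2C^4\gamma_j$. This proves (i) and (ii).

*Consistency.* Late linearizations are covered by (4.6). For early $j\le k$, apply (4.7) at iteration $k+1$ with $i=j$ and $M=\Pi^{j,k+1}$. By (i) and (ii),

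$$f_j(x^{k+1})\le F_{k+1}-\gamma_j/\Gamma+4\lambda\Gamma\gamma_j=F_{k+1}-\gamma_j/(2\Gamma).\tag{4.8}$$

If $k+1$ is early and $j\le k$, then $x^j$ is orthogonal to $e_k$ and $e_{k+1}$. The corresponding components of $x^{k+1}$ are $-\pi^k_k$ and 0. Therefore

$$f_{k+1}(x^j)=F_{k+1}-\lambda\pi_k^k\le F_k-\lambda\gamma_k/\Gamma<F_j.\tag{4.9}$$

This completes the induction.

To prove (iii), use (4.8) if $j<k$ and (4.9) if $j>k$. In either case $f_j(x^k)\le F_i-\lambda\gamma_i/\Gamma$ for some $i<K$, namely $i=j$ or $i=j-1$. By (4.4) and (ii),

$$F_i-F_{m+1}\le2\sigma\Gamma\gamma_i=\lambda\gamma_i/(2\Gamma)\qquad(i\le m).\tag{4.10}$$

Since $\gamma_i\ge\gamma_K/C$, (iii) follows. □

We shall also use the vectors $q^k:=\sum_{i=k}^m\lambda^{i-k}e_i$ for early $k$. They satisfy

$$|q^k|\le2,\qquad\langle g^k,q^k\rangle=1,\qquad\langle g^j,q^k\rangle\begin{cases}=0&\text{for early }j\ne k,\\ \ge0&\text{for late }j.\end{cases}\tag{4.11}$$

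Note too that $F_1-F_{m+1}\le1/4$, by (4.10) and $\gamma_1\le C$.

## 5 Lower bounds

We first show that accuracy on $\mathcal F_1$ forces small gaps in the first phase.

**Lemma 5.1.** *In the run of §4.2, $\gamma_K\le(12C\Gamma/\lambda)E_K(1)$ for all $K\le m$. Moreover, $G_m(1)\ge\sigma/\sqrt m$.*

**Proof.** Let $\tau:=\lambda\gamma_K/(2C\Gamma)$ and $F_*:=F_{m+1}-\tau$. By (2.5), $\tau\le1/4$, so $\tau\le F_k-F_*\le1$ for $k\le K$. Put

$$u^k:=x^k-(F_k-F_*)q^k.$$

By Lem. 4.3(iii) and (4.11), the first $K$ answers satisfy (4.1) with $\theta=1$. The method is deterministic, so it reports the same point on both problems of Lem. 4.1. Hence $E_K(1)\ge\tau/6$.

By (4.2), every convex combination of the $g^k$ has norm at least $\eta$. Taking $K=m$ gives the second claim. □

Extend (1.2) to $\beta=1$ by setting $a_1(\theta):=p_1(\theta):=\infty$ for $\theta<1$, $a_1(1):=0$ and $p_1(1):=2$.

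**Theorem 5.2.** *Consider any monotone level method (Def. 2.1), and let $\beta:=\max\{0,1-a(1)/2\}$. Then*

$$a(\theta)\ge a_\beta(\theta)\quad\text{and}\quad p(\theta)\ge p_\beta(\theta)\qquad\text{for all }\theta\in[0,1].$$

**Proof.** For $\theta\ge\beta$ we have $a(\theta)\ge a(1)\ge2-2\beta$, and $p(\theta)\ge p(1)\ge2$ by Lem. 5.1. It remains to show that

$$a(\theta)\ge a_{\beta'}(\theta),\qquad p(\theta)\ge p_{\beta'}(\theta)\qquad\text{for }0<\theta<\beta'<\beta.$$

Indeed, we may then let $\beta'\uparrow\beta$. The case $\theta=0$ follows by letting $\theta\downarrow0$, since the exponents are nonincreasing.

Put $s:=1/(2-2\beta')$. As $a(1)<1/s$, we have $E_k(1)=O(k^{-s})$. By Lem. 5.1 and $\gamma_k\le C^2$, there is a constant $B$, independent of $m$ and $N$, such that

$$\gamma_k\le Bk^{-s}\qquad(k\le m).\tag{5.1}$$

Let $m$ be large, and choose

$$\tau:=\eta^{1/(1-\theta)},\qquad N:=\left\lfloor\frac{\tau m^s}{2B\Gamma\eta^2}\right\rfloor.$$

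Since $\eta\asymp m^{-1/2}$ and $s>1/(2-2\theta)$, we have $\tau m^s\to\infty$. Therefore $N>m$ for large $m$, and

$$N\asymp\eta^{-p_{\beta'}(\theta)}=\tau^{-a_{\beta'}(\theta)}.\tag{5.2}$$

Run the construction of §4.2 with these $m$ and $N$. By (4.4), Lem. 4.3(ii) and (5.1), the second phase gains little:

$$F_{m+1}-F_N\le F_m-F_N\le(2\sigma+\eta^2N)\Gamma Bm^{-s}\le\tau$$

for large $m$. Set $F_*:=F_N-\tau$ and $\Delta_k:=F_k-F_*$. Then $\tau\le\Delta_k\le\frac14+2\tau\le1$, and

$$\Delta_{m+1}/\eta\le2\tau/\eta=2\tau^\theta\le2\Delta_k^\theta\qquad(k\le N).\tag{5.3}$$

We now verify (4.1). By (4.2), a move of $-rb/\eta^2$ with $r\ge0$ has length $r/\eta$ and lowers every linearization by at least $r$. So for late $k$, consistency and (5.3) show that $u^k:=x^k-\Delta_kb/\eta^2$ satisfies (4.1).

For early $k$, take

$$u^k:=x^k-(F_k-F_{m+1})q^k-\big(V(x^k)-F_*\big)b/\eta^2.$$

After the first of these two moves, the early linearizations are at most $F_{m+1}\le V(x^k)$, by Lem. 4.3(iii) and (4.11). The late ones are at most $V(x^k)$, by (4.6) and (4.11). After the second move, all of them are at most $F_*$. Writing $\Pi:=\Pi^{k,m+1}$, we get from (4.2), (4.5) and (5.3)

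$$|u^k-x^k|\le2\Delta_k+m^{-1/2}\sum_i\Pi_i+2\Delta_k^\theta.\tag{5.4}$$

To bound the middle term, note that $\sum_i\omega_i\Pi_i\le\Delta_k$ by (4.5). Also $g^i$ is not used before step $i$, so $\Pi_i\le\Pi_i^{i,m+1}\le\Gamma Bi^{-s}$. Hölder's inequality and $\omega_i\ge\sigma/(ih_m)$ give

$$\sum_i\Pi_i\le\Big(\sum_i\omega_i\Pi_i\Big)^\theta\Big(\sum_i\omega_i^{-\theta/(1-\theta)}\Pi_i\Big)^{1-\theta}\le\Delta_k^\theta\,T_m^{1-\theta},$$

where

$$T_m:=\Gamma B\,(h_m/\sigma)^{\theta/(1-\theta)}\sum_{i=1}^mi^{\theta/(1-\theta)-s}.$$

Up to logarithmic factors, $T_m$ is at most of order $m^r$ with $r:=\max\{0,\frac1{1-\theta}-s\}$. Since $r<1/(2-2\theta)$, we have $T_m^{1-\theta}\le\sqrt m$ for large $m$. Then (5.4) gives $|u^k-x^k|\le5\Delta_k^\theta$, as required.

Lemma 4.1 now yields $E_N(\theta)\ge\theta6^{-1/\theta}\tau$. On the same problems, (4.2) gives $G_N(\theta)\ge\eta$. Letting $m\to\infty$ and using (5.2) completes the proof. □

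**Corollary 5.3.** (i) *Algorithm 3.1 with models of type (B) or (D) has exactly the exponents (1.2), for every deterministic choice of the models and relaxation factors.*

(ii) *If a monotone level method has $a(\theta)<\infty$ for some $\theta<1$, then there is a $\beta\in[0,1)$ for which Algorithm 3.1 with one linearization per step has no larger objective or feasibility exponent on any class $\mathcal F_\theta$.*

(iii) *No monotone level method has $a(\theta)\le2-2\theta$ for two different values of $\theta$. If $a(\frac12)\le1$, then $a(0)\ge3$ and $p(0)\ge3$.*

**Proof.** Let $\beta^*$ denote the number given by Thm 5.2.

(i) Theorems 3.3 and 5.2 give $a_{\beta^*}\le a_\beta$. At $\theta=1$ this means $\beta^*\ge\beta$, and at $\theta=0$ it means $\beta^*\le\beta$.

(ii) The hypothesis gives $\beta^*<1$. Apply Thm 3.3 with $\beta=\beta^*$.

(iii) If $a(\theta')\le2-2\theta'$, then $\beta^*\ge\theta'$, and so $a(\theta)\ge a_{\beta^*}(\theta)>2-2\theta$ for all $\theta<\theta'$. If $\beta^*\ge\frac12$, then $a_{\beta^*}(0)=p_{\beta^*}(0)\ge3$. □

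**Remarks 5.4.** (i) The basis in §4.2 is arbitrary, so we may arrange that $b$ points along a coordinate axis. Then every average of the Lagrangian solutions violates one and the same constraint by at least $\eta$. Thus the feasibility bound also applies to the componentwise test of [KLL02].

(ii) Theorem 5.2 remains true if $C$ is replaced at iteration $k$ by a nondecreasing $C_k=k^{o(1)}$. Indeed, $\Gamma$, $1/\lambda$, $1/\sigma$ and $B$ are bounded by polynomials in $C$, while the constant 18 does not depend on $C$. Run the proof with $C:=C_{m^A}$ for a fixed integer $A\ge p_{\beta'}(\theta)$. This changes $\eta$, $\tau$, $N$ and $T_m$ only by factors $m^{o(1)}$, and $N\le m^A$ for large $m$.

## 6 Accelerations and the role of the hypotheses

### 6.1 Deflected subgradients

The conjugate, average direction and aggregate strategies (CSS, ADS and ASS) of [KLL02, Ex. 6.5] have the form (D) and satisfy (2.6), but they impose no bound on $\alpha_k$. Our proofs need that bound only along the run of §4.2, and there it holds.

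**Proposition 6.1.** *Corollary 5.3(i) also holds for CSS, for ADS, and for ASS with $t_{\min}\ge1$, provided $\alpha_k=0$ at the start of each group.*

**Proof.** Choose $C\ge7$ large enough for the other conditions of Def. 2.1. We show, alongside the induction of Lem. 4.3, that $\alpha_k\le6/7$. Let $d:=\nabla\phi_{k-1}$. Then $d\perp e_k$ and $|g^k-e_k|\le\lambda$, so $|\langle g^k,d\rangle|\le\lambda|d|$. Also $|d|\ge1-\alpha_{k-1}$.

CSS takes either $\alpha_k=0$ or $\alpha_k=|\langle g^k,d\rangle|/(|\langle g^k,d\rangle|+|d|^2)$. Thus $\alpha_k\le\lambda/|d|$, and $\alpha_k\le\frac12$ by induction.

ASS projects on the level set of $\max\{f_k,\phi_{k-1}\}$, with multipliers $\nu_1$ and $\nu_2$, and takes $\alpha_k=\nu_2/(\nu_1+\nu_2)$. Within a group, $t_{k-1}\ge1$ gives $\phi_{k-1}(x^k)\le f_{\rm lev}$. If $\nu_2>0$, the second constraint is active, so $\nu_2|d|^2\le-\nu_1\langle g^k,d\rangle$. Again $\alpha_k\le\lambda/|d|$, and $\alpha_k\le\frac12$ by induction.

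ADS takes either $\alpha_k=0$ or $\alpha_k=|g^k|/(|g^k|+|d|)$. In the second case, $|d|\ge\frac13$ implies $\alpha_k\le\frac67$ and

$$|\nabla\phi_k|\ge\frac{|g^k||d|}{|g^k|+|d|}\sqrt{2-2\lambda}\ge\frac14\cdot\frac43=\frac13.$$

In the first case $|\nabla\phi_k|\ge1$. So the induction continues. □

The configuration tested in [KLL02, §7.5] was ASS with $t_k\equiv1$ and $\beta=\frac12$. With the aggregate reset at each group, both of its exponents on $\mathcal F_0$ are therefore equal to 3.

### 6.2 Gaps that may grow

Theorem 5.2 fails without (2.5). This follows from the usual restart argument (cf. [YaL18, JoM20, ReG22]). Use one linearization and $t_k\equiv1$. In sweep $r=1,2,\dots$, perform blocks $j=1,\dots,r^2$. Block $j$ starts at the record point and makes $4^r$ steps with $\gamma_k=2^{-j}$.

While the record error exceeds $2^{-j}$, each step of block $j$ lowers $d^2_{S_*}$ by at least $4^{-j}/\kappa^2$. So this block reduces a record error of at most $2^{1-j}$ to at most $2^{-j}$, provided $4^r>4\kappa^42^{j(2-2\theta)}$. The first $r$ sweeps cost $O(r^24^r)$ calls. Hence $a(\theta)\le2-2\theta$ for all $\theta$ at once.

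### 6.3 Unique solutions

The problems of §4 have many solutions. This cannot be avoided, because a full bundle does help when the solution is unique.

**Proposition 6.2.** *Run Algorithm 3.1 with $\beta=0$, $t\equiv1$ and all computed linearizations, on a problem in $\mathcal F_\theta$ with $S_*=\{x^*\}$. It reaches objective accuracy $\epsilon$, and meets (2.4) in Lagrangian relaxation, within $O(\epsilon^{2\theta-2})$ calls if $\theta<1$ and $O(\log^2(1/\epsilon))$ calls if $\theta=1$.*

**Proof.** By the proof of Thm 3.3, each stage has $O(1)$ groups, and their centers satisfy $\Delta(c)=O(\delta)$. Also $|c|\le2\kappa$ by (2.1). So both goals are reached at the end of a stage with $\delta\asymp\epsilon$.

Let $y_0,y_1,\dots$ be the successive points of a group, and put $v_l:=\max\{\delta,\Delta(y_l)\}$. If a step is made from $y_l$, then $f(y_l)-f_{\rm lev}\ge\max\{\delta/2,\Delta(y_l)-\Delta(c)\}$. Hence $v_l=O(|y_{l+1}-y_l|)$. The level sets of the group are nested, so $y_j$ lies in all those used before it. The projection inequality gives

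$$\sum_{l=i}^{j-1}|y_{l+1}-y_l|^2\le|y_j-y_i|^2\qquad(i<j).$$

For $v\le\frac12$, the points with $v\le v_l<2v$ lie within $\kappa(2v)^\theta$ of $x^*$. Applying the inequality to the first and the last of them shows that there are $O(v^{2\theta-2})$ such points. Similarly, there are $O(1)$ points with $v_l\ge\frac12$, since all points lie within $2R_1$ of $c$. Summing over dyadic $v$, and then over stages, gives the claim. □

**Remark 6.3.** Our lower bounds let the dimension grow with the number of calls. They do not cover randomized rules, rules that are given $f_*$ or $\epsilon$, projections of a fixed center as in [Kiw95], or models made of arbitrary convex combinations of linearizations.
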